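# Satisficing Regret in Bandits: The Constant Bound with an Optimal Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** A satisficing learner pays only for pulls whose mean reward is below a threshold. Feng, Ma and Zhu showed that any oracle with expected regret $\tilde O(T^\alpha)$ yields expected satisficing regret $B(\Delta)=\tilde O(\Delta^{-\alpha/(1-\alpha)})$, where $\Delta$ is the margin by which the best arm clears the threshold. Their algorithm is heavy-tailed, and their light-tailed variant has strictly worse exponents. We propose RESET, a template based on **RE**starts on **S**hortfall and **E**mbedded **T**esting, which keeps their expected bound under the same assumption and adds the best possible tail. For $\alpha>1/2$, its satisficing regret exceeds a constant times $yB(\Delta)$ with probability at most $\exp(-y^\alpha)$, at every horizon, and the order $y^\alpha$ is optimal. For $\alpha=1/2$, a tail $\exp(-\phi(y))$ is attainable in every problem class if and only if $\int_1^\infty\phi(y)^2y^{-2}dy<\infty$. When the threshold is out of reach, RESET matches the oracle's regret up to at most one logarithmic factor.

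## 1 Introduction

In many sequential decisions the aim is to meet a target, such as a service level, and little is gained by exceeding it (Simon 1956). In a satisficing bandit, the learner is given a threshold $S$. At each step she is charged the amount by which her arm's mean reward falls short of $S$, and the sum of these charges is her *satisficing regret*.

The main theorem of Feng, Ma and Zhu (2024), hereafter FMZ, bounds this quantity in general problem classes. Suppose an oracle has expected regret $\tilde O(T^\alpha)$ and the best mean exceeds $S$ by $\Delta$. Then their algorithm SELECT has expected satisficing regret $\tilde O(\Delta^{-\alpha/(1-\alpha)})$ at every horizon.

A target has to be met on the trajectory that actually occurs, so the distribution of the regret also matters. FMZ prove that SELECT can be heavy-tailed. Their second algorithm, SELECT-LITE, has tail $\exp(-\Omega(x^\zeta))$, but every $\zeta>0$ worsens its exponents. We show that this loss is avoidable for all $\zeta\le\alpha$, and we determine how light a tail is compatible with their main theorem.

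### 1.1 Main Contributions

- Section 3 describes RESET. Like SELECT, it uses the oracle as a black box and needs only the exponent $\alpha$ of its regret bound.
- Section 4 turns Theorem 1 of FMZ into a tail bound at the same scale. This also improves both exponents in their Theorems 7 and 8, for every $\zeta\in(0,1)$.
- Section 5 gives examples and matching lower bounds. Together with the upper bound, these characterize the attainable tails. The answer changes form at $\alpha=1/2$.

The table omits logarithms and writes $\theta=\max\{\alpha,\zeta\}$. The constants in the tail column may depend on $\Delta$.

| Algorithm | Expected satisficing regret | Tail | Regret when $S$ is out of reach |
|---|---|---|---|
| SELECT | $\Delta^{-\frac{\alpha}{1-\alpha}}$ | heavy | $T^\alpha$ |
| SELECT-LITE | $\Delta^{-\frac{\zeta+\alpha(1-\zeta)}{(1-\zeta)^2(1-\alpha)}}$ | $e^{-\Omega(x^\zeta)}$ | $T^{\zeta+\alpha(1-\zeta)}$ |
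| RESET | $\Delta^{-\frac{\theta}{1-\theta}}$ | $e^{-\Omega(x^\theta)}$ | $T^\theta$ |

For instance, at $\alpha=1/2$ and $\zeta=0.4$, the rates $\Delta^{-35/9}$ and $T^{0.7}$ become $\Delta^{-1}$ and $T^{0.5}$.

### 1.2 Related Works

The closest work is FMZ. We take from it the model, the oracle condition, the round lengths, and the idea of testing arms from the oracle's trajectory. FMZ also give a finite-armed variant of SELECT-LITE, which needs a light-tailed oracle and still loses in the exponent of $\Delta$.

Constant regret for finitely many arms is studied by Bubeck et al. (2013), Garivier et al. (2019), Michel et al. (2023) and Rouyer et al. (2026). Zhang et al. (2026) treat nonstationarity, and Feng et al. (2026) treat resource constraints. These works bound expectations. We know of no tail bound for satisficing regret in general classes other than that of SELECT-LITE.

For standard regret, tail risk is studied by Fan and Glynn (2021) and Simchi-Levi et al. (2022, 2023). Our lower bounds use their change-of-measure approach, and case (b) of Theorem 3 directly adapts the argument of Simchi-Levi et al. Case (a) and Theorem 4 arise from realizable instances alone.

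Our schedules follow the multi-scale restart idea for Las Vegas algorithms (Luby et al. 1993, Alt et al. 1996), with cutoffs on lost reward in place of time. Dropping an arm when a random walk crosses a barrier goes back to Wald (1947); see Chandrasekaran and Karp (2014) for its use in searching among coins.

## 2 Problem Formulation

A problem class consists of an arm set $\mathcal A$ and a known set $\mathcal R$ of functions $\mathcal A\to[0,1]$. The true mean reward function $r\in\mathcal R$ is unknown and has maximum $r^*$. At step $t$ the learner picks $A_t$ and sees $Y_t\in[0,1]$, whose conditional mean given the past and $A_t$ is $r(A_t)$. For a threshold $S\in[0,1]$, set
$$\mathrm{Regret}_S=\sum_{t=1}^T(S-r(A_t))_+,\qquad \mathrm{Regret}=\sum_{t=1}^T(r^*-r(A_t)).$$
The instance is *realizable* if the *exceeding gap* $\Delta=r^*-S$ is nonnegative. A threshold above $1$ can be replaced by $1$, since Theorem 2 allows $r^*=S$.

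**Condition 1 (FMZ).** There are algorithms $\mathrm{ALG}(t)$ and constants $C_1\ge1$, $\alpha\in[1/2,1)$, $\beta\ge0$ such that, on every instance and for every $t\ge2$, the expected standard regret of $\mathrm{ALG}(t)$ over $t$ steps is at most $C_1t^\alpha\log^\beta t$.

Let $\mathrm{ALG}(1)$ pull any arm. Put $\kappa=\max\{1,2\beta/(1-\alpha)\}$, $\eta=(1+\alpha)/2$, and
$$\rho(t)=C_1t^\alpha(\kappa+\log t)^\beta .$$
Then $\rho$ bounds the oracle's regret for all $t\ge1$. The derivative of $\log\rho$ in $\log t$ lies in $[\alpha,\eta]$, so
$$\lambda^\alpha\rho(t)\le\rho(\lambda t)\le\lambda^\eta\rho(t)\qquad(\lambda,t\ge1).\tag{1}$$

For $g\in(0,1]$, let $\tau_g\ge1$ be the unique solution of $\rho(\tau)=g\tau$. Define $B(g)=\rho(\tau_g)$ and $B(0)=\infty$. We have $\tau_g^{1-\alpha}=(C_1/g)(\kappa+\log\tau_g)^\beta$ and $\tau_g\le(\rho(1)/g)^{1/(1-\eta)}$. Hence
$$g^{-\frac{\alpha}{1-\alpha}}\le B(g)\le c\,C_1^{\frac1{1-\alpha}}g^{-\frac{\alpha}{1-\alpha}}\log^{\frac{\beta}{1-\alpha}}(eC_1/g).\tag{2}$$
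Up to logarithmic factors, the bound in Theorem 1 of FMZ is $\min\{B(\Delta),\rho(T)\}$.

A *profile* is a nondecreasing function $\phi:[1,\infty)\to[0,\infty)$. It is *admissible* if
$$\phi(y)=O(y^\alpha)\quad\text{when }\alpha>\tfrac12,\qquad\qquad\int_1^\infty\frac{\phi(y)^2}{y^2}\,dy<\infty\quad\text{when }\alpha=\tfrac12.\tag{3}$$
By monotonicity, the integral is finite exactly when $\sum_m\phi(2^m)^22^{-m}$ is. The constants $c,c_0,c_1$ depend only on $\alpha,\beta,\phi$, and $c$ may change from line to line.

## 3 RESET: Restarts on Shortfall and Embedded Testing

RESET takes as input $S$, $\alpha$, the oracle, and an admissible profile $\phi$. It does not use $T$. It first replaces each reward $Y_t$ by a Bernoulli$(Y_t)$ draw, as in Agrawal and Goyal (2012). We may therefore assume that each pull of $A$ returns a fresh Bernoulli$(r(A))$ reward.

A **run** with *level* $\ell\in[0,2]$ and *budget* $b\ge1$ executes $\mathrm{ALG}(1),\mathrm{ALG}(2),\mathrm{ALG}(4),\dots$, each from scratch. Its *shortfall* is the sum of $\ell-Y_s$ over its own pulls. It stops as soon as the shortfall is at least $b$, so the shortfall never exceeds $b+2\le3b$.

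A **test** of an arm at level $\ell$ pulls that arm until the shortfall of the test is at least $1$. Neither a run nor a test is guaranteed to stop.

For integers $i,j,k,m\ge0$, define
$$t_i=\lceil2^{i/\alpha}\rceil,\qquad\gamma_i=2^{-i(1-\alpha)/\alpha},\qquad f_m=\phi(2^m)+m+2,$$
$$h_k=\frac{2^k}{(k+1)^2}\quad\text{if }\alpha>\tfrac12,\qquad\qquad h_k=\sum_{m:\,2^m\le2^kf_m}f_m\quad\text{if }\alpha=\tfrac12,$$
$$U_{m,j}=\Big\lceil f_m+\frac{2^{\alpha m}}{(j+1)^2}\Big\rceil,\qquad V_{k,j}=\Big\lceil h_k+\frac{2^k}{(j+1)^2}\Big\rceil.$$

Admissibility gives $f_m\le F2^{\alpha m}$ for a constant $F$. It also gives $\sum_kh_k2^{-k}<\infty$: for $\alpha=1/2$, exchanging the two sums bounds this series by $2\sum_mf_m^22^{-m}$. Consequently
$$\sum_{j=0}^i(U_{i-j,j}+V_{i-j,j})\,2^j\le c_12^i\qquad\text{for all }i.\tag{4}$$

The **main stream** is one infinite sequence of pulls, divided into epochs $q=0,1,\dots$. For each $j=0,\dots,q$, epoch $q$ executes $U_{q-j,j}$ runs with level $S$ and budget $2^j$, one after another.

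RESET works in rounds $i=0,1,\dots$, each with the following steps.

**Step 1. Probe above the threshold.** For $j=0,\dots,i$ in increasing order, execute $V_{i-j,j}$ fresh runs with level $S+\gamma_j$ and budget $2^j$, one after another. End the step when all have stopped or when they have made $t_i$ pulls in total.

**Step 2. Advance the main stream.** Resume it where it was paused and make its next $t_i$ pulls.

**Step 3. Test along the way.** After each pull in Steps 1 and 2, with probability $\gamma_i$, pause and test the arm just pulled at level $S+\gamma_i$. Test pulls do not count toward $t_i$ and are not shown to any run.

**Remark 1 (Role of each step).** An endless test is how RESET settles on an arm.

- Step 1 gives each round many cheap chances to settle. The rounds can therefore keep the geometric growth that SELECT-LITE gives up.
- Step 2 preserves the oracle's rate when $S$ is out of reach. Its budgets cap the damage from a bad oracle trajectory.
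- Step 3 handles regret that the shortfall cannot see. Pulls above $S$ can mask pulls below $S$, but those same pulls make an endless test likely.

## 4 Regret Analysis

We begin with the realizable case.

**Theorem 1.** Assume Condition 1 and let $\phi$ be admissible. If $\Delta>0$, then for all $T$ and all $y\ge1$, RESET satisfies
$$\Pr\big(\mathrm{Regret}_S>c\,y\,B(\Delta)\big)\le\exp\Big(-\max\Big\{\phi(y),\ \frac{y^\alpha}{\log^2(eB(\Delta))}\Big\}\Big).\tag{5}$$
If $\Delta\ge0$, then
$$\mathbb E[\mathrm{Regret}_S]\le c\min\{B(\Delta),\rho(T)\}.\tag{6}$$

When $\alpha>1/2$ we may take $\phi(y)=y^\alpha$. Then, for $u\ge1$, the total satisficing regret over an infinite horizon is at most $cB(\Delta)u^{1/\alpha}$ with probability at least $1-e^{-u}$.

*Proof sketch.* The full proof is in Appendix A. It starts from the fact that a budget of order $B(g)$ is enough to stay within $g/2$ of the optimum forever.

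**Lemma 1.** There is a constant $a\ge2^{\alpha/(1-\alpha)}$ with the following property. For each $g\in(0,1]$, with probability at least $1-1/e$, the rewards of the uninterrupted sequence $\mathrm{ALG}(1),\mathrm{ALG}(2),\mathrm{ALG}(4),\dots$ satisfy
$$\sum_{s\le n}(r^*-g/2-Y_s)<aB(g)\qquad\text{for all }n.$$

Let $\Delta>0$, and let $j$ be the least integer with $2^j\ge aB(\Delta)$. By (2), $\gamma_j\le\Delta/2$. So a run with budget $2^j$ and level $S$ or $S+\gamma_j$ stops with probability at most $1/e$. Three consequences follow, all for an infinite horizon.

**Proposition 1.** Let $D\ge0$ be the supremum of $\sum(S-Y_s)$ over all prefixes of the main stream. Then $\Pr(D>6c_12^{j+m})\le e^{-U_{m,j}}$ for all $m\ge0$.

**Proposition 2.** There is a constant $k_0$ such that, for $k\ge k_0$, RESET completes round $j+k$ with probability at most $e^{-V_{k,j}}+2e^{-2^k/8}$.

**Proposition 3.** For $I\ge0$ and $u>0$, with probability at least $1-3e^{-u}$, the satisficing regret of rounds $0,\dots,I$ is at most $D+c(2^I+u/\gamma_I)$.

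It remains to choose a round $I=j+k$ that is unlikely to be completed and has $u/\gamma_I$ small. Admissibility makes this choice possible. ∎

The same algorithm retains the oracle's rate when the threshold is out of reach. The proof is in Appendix B.

**Theorem 2.** Under the assumptions of Theorem 1, if $r^*\le S$, then
$$\mathbb E[\mathrm{Regret}]\le c\,\Phi(T)\rho(T),\qquad\Phi(T)=1+\sum_{m\ge0:\,2^m\le2T}\phi(2^m)2^{-\alpha m}.$$

The factor $\Phi(T)$ is bounded if $\int_1^\infty\phi(y)y^{-1-\alpha}dy<\infty$, and it is always $O(\log(eT))$. Even $\phi=0$ gives a light tail, through the second term in (5).

**Corollary 1.** Fix $\zeta\in(0,1)$ and run RESET with $\phi=0$ and with $\max\{\alpha,\zeta\}$ in place of $\alpha$. If $\Delta>0$, then $\Pr(\mathrm{Regret}_S>x)\le\exp(1-x^\zeta/\Lambda_\Delta)$ for all $x>0$ and all $T$, where $\Lambda_\Delta$ depends only on $\Delta,C_1,\alpha,\beta,\zeta$. The expected satisficing regret (realizable case) and standard regret (non-realizable case) are, respectively,

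- $O(B(\Delta))$ and $O(\rho(T))$ if $\zeta\le\alpha$;
- $O\big(C_1(C_1/\Delta)^{\zeta/(1-\zeta)}\big)$ and $O(C_1T^\zeta)$ if $\zeta>\alpha$.

*Proof.* If $\zeta>\alpha$, Condition 1 also holds with parameters $(O(C_1),\zeta,0)$. In either case apply Theorems 1 and 2, and take $\Lambda_\Delta=(cB(\Delta))^\zeta\log^2(eB(\Delta))$ with the corresponding $B$. For $x<cB(\Delta)$ the tail bound is trivial. ∎

## 5 Examples

Let $u\ge1$. For $\alpha=1/2$ we use the admissible profile $\phi(y)=\sqrt y/\log(e^2y)$, for which $\Phi(T)=O(\log\log T)$. For $\alpha>1/2$ we use $\phi(y)=y^\alpha$. Each bound below follows from (5) and holds with probability at least $1-e^{-u}$, at every horizon.

**1. Finite-armed bandits.** With $K$ arms, MOSS has regret $O(\sqrt{Kt})$ (Audibert and Bubeck 2009). This gives
$$\mathrm{Regret}_S=O\Big(\frac K\Delta\,u^2\log^2(eu)\Big).$$

**2. Concave bandits.** In dimension $d$, the algorithm of Agarwal et al. (2011) has regret $\mathrm{poly}(d)\sqrt t\,\mathrm{polylog}(t)$. This gives
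$$\mathrm{Regret}_S\le\frac{\mathrm{poly}(d)}{\Delta}\,\mathrm{polylog}(d/\Delta)\,u^2\log^2(eu).$$

**3. Lipschitz bandits.** Let $r$ be $L$-Lipschitz on $[0,1]^d$ in the sup norm, with $L\ge1$. MOSS on a uniform grid with $\lceil(L^2t)^{1/(d+2)}\rceil$ points per axis has regret $O_d(L^{d/(d+2)}t^{(d+1)/(d+2)})$. This gives
$$\mathrm{Regret}_S=O_d\Big(\frac{L^d}{\Delta^{d+1}}\,u^{\frac{d+2}{d+1}}\Big).$$

The scales $K/\Delta$ and $L^d/\Delta^{d+1}$ match the lower bounds in Theorems 3 and 5 of FMZ. We now turn to the dependence on $u$.

### 5.1 Lower Bounds for the Tail

In this subsection $S=1/2$ and $M\ge1$. Algorithms may know $T$ and need not use an oracle. The proofs are in Appendix C.

**Theorem 3 (Finite-armed and Lipschitz bandits).** Consider $K\ge2$ arms, or Lipschitz bandits with $L\ge1$. Let $\theta\in(0,1)$, and suppose an algorithm satisfies one of the following:

(a) $\mathbb E[\mathrm{Regret}_S]\le M\Delta^{-\theta/(1-\theta)}$ for all $T$ and all instances with $\Delta>0$;

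(b) $\mathbb E[\mathrm{Regret}]\le MT^\theta$ for all $T$ and all non-realizable instances.

Then there is $M'=M'(M,\theta)$ such that, for every $x\ge1$, some instance with $\Delta=1/4$ and some horizon have $\Pr(\mathrm{Regret}_S>x)\ge\exp(-M'x^\theta)$.

So the power of $u$ in the Lipschitz example is optimal, and the power $u^2$ in the finite-armed example cannot be lowered. Neither exponent in Corollary 1 can be lowered when $\zeta\ge\alpha$.

At $\alpha=1/2$ there is a further obstruction, because alternatives with different gaps compete for one exploration budget.

**Theorem 4 (The square-root case).** There is a class satisfying Condition 1 with $(C_1,\alpha,\beta)=(16,1/2,0)$ for which the following holds. Let $\phi$ be a profile. If an algorithm satisfies
$$\mathbb E[\mathrm{Regret}_S]\le M/\Delta\qquad\text{and}\qquad\Pr(\mathrm{Regret}_S>My/\Delta)\le e^{-\phi(y)}$$
for all instances, all $T$ and all $y\ge1$, then $\int_1^\infty\phi(y)^2y^{-2}dy<\infty$.

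Call a profile $\phi$ *attainable at* $\alpha$ if the following holds for every class satisfying Condition 1 with exponent $\alpha$ and $\beta=0$, and for every threshold. Some algorithm and some constant $M$ give $\mathbb E[\mathrm{Regret}_S]\le MB(\Delta)$ and $\Pr(\mathrm{Regret}_S>MyB(\Delta))\le e^{-\phi(y)}$ for all instances with $\Delta>0$, all $T$ and all $y\ge1$.

**Corollary 2.** A profile is attainable at $\alpha$ if and only if it is admissible.

*Proof.* Sufficiency is Theorem 1. For $\alpha>1/2$, necessity follows from Theorem 3(a) with two arms, $\theta=\alpha$ and $x=MyB(1/4)$. For $\alpha=1/2$, it is Theorem 4. ∎

## 6 Conclusion

The constant bound of FMZ is compatible with a stretched-exponential tail at the same scale, and (3) describes exactly the tails that can be guaranteed in every class. Two questions remain open. We do not know whether the factor $\Phi(T)$ in Theorem 2 is needed for the lightest profiles. The characterization is also a worst case over classes, so a particular class may allow more; for finitely many arms, a factor $\log^2(eu)$ separates our bounds. We have not optimized the constants or tested RESET numerically.

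# Appendix

The auxiliary Lemmas 2–4 are stated and proved in Appendix D.

## A Proof of Theorem 1

Satisficing regret is nondecreasing in $T$, so for (5) we may take the horizon to be infinite. Let $j$ be as in Section 4 and fix $m\ge0$. Suppose that $u>0$ and $k\ge k_0$ satisfy
$$u\le\min\{U_{m,j},\,V_{k,j},\,2^k/8\},\qquad2^k\le c2^m,\qquad u/\gamma_{j+k}\le c2^{j+m}.\tag{7}$$
Since $2^j<2aB(\Delta)$, Propositions 1–3 with $I=j+k$ then give
$$\Pr\big(\mathrm{Regret}_S>c2^mB(\Delta)\big)\le7e^{-u}\le e^{2-u}.\tag{8}$$

We verify (7) for two values of $u$, both at most $U_{m,j}$ by definition. Below, $\Lambda$ is a sufficiently large constant. In each case $2^k\ge\Lambda/c$, so $k\ge k_0$.

*Case 1: $u=2+2^{\alpha m}/(j+1)^2$.* Take the least $k$ with $2^k\ge\Lambda2^{\alpha m}$. Then $h_k\ge2$, so $V_{k,j}\ge u$. Also $u\le3\cdot2^{\alpha m}\le2^k/8$ and $2^k\le2\Lambda2^m$. Since $(1-\alpha)/\alpha\le1$,
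$$u/\gamma_{j+k}\le3\cdot2^{\alpha m}\big(2\Lambda2^{\alpha m+j}\big)^{(1-\alpha)/\alpha}\le c2^{m+j}.$$

*Case 2: $u=f_m$ and $\alpha>1/2$.* Put $\nu=1+\min\{m,j\}$ and take the least $k$ with $2^k\ge\Lambda\nu^22^{\alpha m}$. Then $2^k\ge8f_m$ and $2^k\le2\Lambda(m+1)^22^{\alpha m}\le c2^m$.

If $j\le m$, then $V_{k,j}\ge2^k/(j+1)^2\ge\Lambda2^{\alpha m}\ge f_m$. If $j>m$, then $k+1\le\log_2\Lambda+3m+2\le\nu\log_2(8\Lambda)$, and so
$$V_{k,j}\ge h_k\ge\frac{\Lambda2^{\alpha m}}{\log_2^2(8\Lambda)}\ge f_m.$$
Finally, $(1-\alpha)/\alpha$ is strictly less than $1$, so
$$u/\gamma_{j+k}\le c2^m\big((j+1)^22^j\big)^{(1-\alpha)/\alpha}\le c2^{m+j}.$$

*Case 3: $u=f_m$ and $\alpha=1/2$.* Take the least $k$ with $2^k\ge\Lambda2^m/f_m$. Since $f_m\le F2^{m/2}$, we have $2^k\ge\Lambda f_m/F^2\ge8f_m$. The definition of $h_k$ gives $V_{k,j}\ge h_k\ge f_m$. Moreover $2^k\le2\Lambda2^m/f_m\le\Lambda2^m$, and $u/\gamma_{j+k}=f_m2^{j+k}\le2\Lambda2^{j+m}$.

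By (8), for every $m\ge0$,
$$\Pr\big(\mathrm{Regret}_S>c2^mB(\Delta)\big)\le\exp\Big(-\max\Big\{\phi(2^m)+m,\ \frac{2^{\alpha m}}{(j+1)^2}\Big\}\Big).\tag{9}$$
As $j+1\le\log_2(4aB(\Delta))$, there is a constant $\Lambda'\ge1$ with $(j+1)^2\le(\Lambda')^\alpha\log^2(eB(\Delta))$. Taking the least $m$ with $2^m\ge\Lambda'y$ proves (5).

Since $\sum_m2^me^{-m}<\infty$, (9) also gives $\mathbb E[\mathrm{Regret}_S]\le cB(\Delta)$. If $\Delta\ge\rho(T)/T$, then $\tau_\Delta\le T$, so $B(\Delta)\le\rho(T)$ and (6) follows. If $0\le\Delta<\rho(T)/T$, the bound $c\rho(T)$ is Proposition 4(i) in Appendix B. ∎

### A.1 Proof of Lemma 1

Fix $z\ge1$. Applying (1) separately to the terms with $2^p\le z$ and with $2^p>z$ gives two geometric series. Hence
$$\sum_{p\ge0}\rho(2^p)\min\{1,z2^{-p}\}\le c_0\rho(z).\tag{10}$$

Put $b=aB(g)$, $R_n=\sum_{s\le n}(r^*-r(A_s))$ and $Z_n=\sum_{s\le n}(r(A_s)-Y_s)$. If the claimed inequality fails at $n$, then either $Z_n\ge b/2+gn/4$ or $R_n\ge(b+gn)/4$. By Lemma 2, the first occurs for some $n$ with probability at most $e^{-bg}$. This is at most $e^{-a}$, because $gB(g)\ge1$ by (2).

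Let $X_p$ be the regret of $\mathrm{ALG}(2^p)$, which starts at time $2^p$. For every $n$,
$$\frac{R_n}{b+gn}\le\sum_{p\ge0}\frac{X_p}{\max\{b,g2^p\}}.$$
By (10) with $z=b/g=a\tau_g$, the right side has mean at most $c_0\rho(a\tau_g)/b\le c_0a^{\eta-1}$. Markov's inequality bounds the total failure probability by $e^{-a}+4c_0a^{\eta-1}$. This is at most $1/e$ for large $a$. ∎

### A.2 Proof of Proposition 1

We first set up a coupling that is used in all the remaining upper bounds. For each run, generate independently the infinite trajectory it would produce if never stopped. These trajectories determine the main stream. They also determine the *search sequence* $(A_s,Y_s)_{s\ge1}$, consisting of the pulls that Steps 1 and 2 would make without Step 3.

Given the search sequence, attach to each $s$ an independent coin and an independent test, as in Step 3. Test data never reach a run. So RESET follows the search sequence up to the first index $\sigma$ at which an endless test starts.

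Write $\gamma(s)=\gamma_i$ if $s$ lies in round $i$, and put $d_s=(r(A_s)-S-\gamma(s))_+$. By Lemma 3(i),
$$\Pr(\sigma>n\mid\text{search sequence})\le\exp\Big(-\frac12\sum_{s\le n}\gamma(s)d_s\Big).\tag{11}$$
Let $N_I$ be the length of the search sequence through round $I$. Round $i$ has at most $2t_i$ search pulls, and $2^i\le t_i\gamma_i\le2^{i+1}$. Therefore
$$\gamma_IN_I\le\sum_{s\le N_I}\gamma(s)\le8\cdot2^I.\tag{12}$$

Now consider epoch $j+m$ of the main stream. It contains $U_{m,j}$ independent runs with budget $2^j$, each of which stops with probability at most $1/e$. Unless all of them stop, the stream never passes this epoch. In that case (4) gives $D\le3c_1\sum_{q\le j+m}2^q\le6c_12^{j+m}$. ∎

### A.3 Proof of Proposition 2

Let $i=j+k$. All sums below are over the search pulls in Step 1 of round $i$. Since $\gamma_j\ge2^{-j}$ and $\gamma_j\ge\gamma_i$,
$$t_i\gamma_j\ge2^i2^{k(1-\alpha)/\alpha},\qquad t_i\gamma_j^2\ge t_i\gamma_i\gamma_j\ge2^k.\tag{13}$$

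With probability at least $1-e^{-V_{k,j}}$, one of the runs with budget $2^j$ would never stop. Then Step 1 lasts exactly $t_i$ pulls and uses only levels at least $S+\gamma_j$. Each run has shortfall at most three times its budget, so (4) gives
$$\sum(Y_s-S)\ge t_i\gamma_j-3c_12^i.$$

Apply Lemma 2 with $b=t_i\gamma_j/8$ and $g=\gamma_j/8$. By (13), $\sum(Y_s-r(A_s))\le t_i\gamma_j/4$ except with probability $e^{-2^k/8}$. On both events,
$$\sum d_s\ge\sum(r(A_s)-S-\gamma_i)\ge\tfrac34t_i\gamma_j-(3c_1+2)2^i\ge\tfrac12t_i\gamma_j.$$
By (13), the last inequality holds once $2^{k(1-\alpha)/\alpha}\ge4(3c_1+2)$, which defines $k_0$. By (11) and (13), the conditional probability of completing round $i$ is then at most $\exp(-t_i\gamma_i\gamma_j/4)\le e^{-2^k/4}$. Adding the three probabilities proves the claim. ∎

### A.4 Proof of Proposition 3

Rounds $0,\dots,I$ make $n=\min\{\sigma,N_I\}$ search pulls. Each of them satisfies
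$$(S-r(A_s))_+\le(S-Y_s)+(Y_s-r(A_s))+\gamma(s)+d_s.$$
The sum of the terms $\gamma(s)$ is bounded by (12). We bound the other three sums, and then the regret of the tests.

1. By (4), the runs of Step 1 contribute at most $6c_12^I$ to $\sum_{s\le n}(S-Y_s)$. The main stream contributes at most $D$.

2. By Lemma 2 and (12), except with probability $e^{-u}$,
$$\sum_{s\le n}(Y_s-r(A_s))\le\gamma_In+u/\gamma_I\le8\cdot2^I+u/\gamma_I.$$

3. Let $n'\le N_I$ be the first index, if any, with $\sum_{s\le n'}d_s\ge2u/\gamma_I$. It is determined by the search sequence, and (11) bounds the conditional probability of $\sigma>n'$ by $e^{-u}$. Since $d_s\le1$, we get $\sum_{s\le n}d_s\le1+2u/\gamma_I$ except with probability $e^{-u}$.

4. Let $W_s$ be the satisficing regret of the test attached to $s$, with $W_s=0$ if the coin calls for no test. Given the search sequence, these variables are independent. For $s\le N_I$, Lemma 3(ii) gives
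$$\mathbb E[e^{\gamma_IW_s}\mid\text{search sequence}]\le1+\gamma(s)(e^{3\gamma_I}-1)\le e^{20\gamma_I\gamma(s)}.$$
By Markov's inequality and (12), $\sum_{s\le N_I}W_s\le160\cdot2^I+u/\gamma_I$ except with probability $e^{-u}$.

Adding these bounds proves the claim. ∎

## B Proof of Theorem 2

Define the *loss* of a pull of $A$ as $(\min\{S,r^*\}-r(A))_+$. The total loss is the satisficing regret if $r^*\ge S$, and the standard regret if $r^*\le S$. The next proposition therefore proves Theorem 2 and completes the proof of (6).

**Proposition 4.** Put $g=\rho(T)/T$ and $\delta=S-r^*$. The expected loss over $T$ steps is at most (i) $c\rho(T)$ if $|\delta|\le g$, and (ii) $c\Phi(T)\rho(T)$ if $\delta>g$.

*Proof.* The claim is trivial if $g\ge1$. Assume $g<1$, so that $B(g)=\rho(T)$. In both cases, the loss of $A$ is at most $(S-r(A))_+$ and also at most $g+S-r(A)$.

*Tests and probes.* A completed round $i$ takes at least $t_i$ steps. So only rounds up to $I=\lfloor1+\alpha\log_2T\rfloor$ can begin by time $T$. We have $2^I\le2\rho(T)$ and $\sum_{i\le I}t_i\le cT$.

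By Lemma 3(ii) and (12), the tests of these rounds have expected loss at most $24\cdot2^I$. By optional stopping and (4), their Step 1 pulls have expected loss at most
$$g\sum_{i\le I}t_i+\mathbb E\sum(S-Y_s)\le cgT+6c_12^I\le c\rho(T).$$

*The main stream.* It remains to bound the loss of its first $T$ pulls. Let $Q$ be the epoch of the $T$th pull, and put $\bar B=(a+1)\rho(T)+\delta_+T$. By Lemma 1, a run with level $S$ and budget at least $\bar B$ survives its first $T$ pulls with probability at least $1-1/e$.

Let $j'$ be the least integer with $2^{j'}\ge\bar B$. Then $\Pr(Q>j'+m)\le e^{-U_{m,j'}}\le e^{-m}$, and so $\mathbb E[2^Q]\le c\bar B$.

(i) Here $\bar B\le c\rho(T)$. By (4), the expected loss is at most
$$gT+\mathbb E\sum_{s\le T}(S-Y_s)\le\rho(T)+6c_1\mathbb E[2^Q]\le c\rho(T).$$

(ii) Here $\mathbb E[2^Q]\le c\delta T$. Consider a complete run with level $S$, budget $b$ and length $N$. Optional stopping gives $\delta\,\mathbb E[\min\{N,n\}]\le b+1$ for all $n$, so $\mathbb E[N]\le2b/\delta$.

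The event $\{N\ge2^p\}$ is decided before $\mathrm{ALG}(2^p)$ starts. By Markov's inequality, (10) and (1), the expected regret of the run is at most
$$\sum_{p\ge0}\rho(2^p)\Pr(N\ge2^p)\le2c_0\rho(b/\delta).$$

An epoch $q$ contains a run with budget $2^q$, so it lasts at least $2^q$ pulls. Hence $2^Q\le2T$. For $2^q\le2T$, (1) bounds the expected regret of the whole of epoch $q$ by
$$2c_0\,\rho(2^q/\delta)\sum_{m=0}^qU_{m,q-m}2^{-\alpha m}\le c\,\Phi(T)\rho(2^q/\delta).$$

The event $\{Q\ge q\}$ depends only on earlier epochs. The first $T$ pulls therefore have expected regret at most
$$c\Phi(T)\,\mathbb E\sum_{q\le Q}\rho(2^q/\delta)\le c\Phi(T)\,\mathbb E[\rho(2^Q/\delta)]\le c\Phi(T)\rho(T)\Big(1+\frac{\mathbb E[2^Q]}{\delta T}\Big).$$
Both inequalities use (1), and the last factor is bounded by a constant. ∎

## C Proofs for Lower Bounds

The lower bounds use Bernoulli rewards.

### C.1 Proof of Theorem 3

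For Lipschitz bandits, let $z(A)$ be the first coordinate of $A$. For finitely many arms, let $z(A)=\mathbf 1\{A\ne1\}$. For $|\epsilon|\le1/8$, define
$$r_\epsilon=\tfrac12+\epsilon-\min\{z,\tfrac14\},\qquad r'_\epsilon=\min\{\tfrac34,\ \tfrac14-\epsilon+|z-\tfrac14|\}.$$
Both belong to the class and take values in $[1/8,7/8]$. The instance $r'_\epsilon$ has exceeding gap $1/4$. Where $z\le1/4$, we have $r'_\epsilon=r_{-\epsilon}=r_\epsilon-2\epsilon\le\frac12-\epsilon$.

Let $N$ count the pulls with $z>1/4$, and let $\mathcal E=\{N<T/2\}$. Under $r'_\epsilon$ with $\epsilon>0$, the event $\mathcal E$ implies $\mathrm{Regret}_S>\epsilon T/2$.

(a) Take $\epsilon=x^{\theta-1}/8$. The instance $r_\epsilon$ has exceeding gap $\epsilon$, and each pull counted by $N$ costs at least $1/8$. So under $r_\epsilon$,
$$\mathbb E[N]\le\bar N:=8M\epsilon^{-\theta/(1-\theta)}=O(x^\theta).$$
With $T=\lceil2x/\epsilon+4\bar N\rceil$, Markov's inequality gives $\Pr_{r_\epsilon}(\mathcal E)\ge1/2$. Lemma 4 then gives
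$$\log\frac1{\Pr_{r'_\epsilon}(\mathcal E)}\le2+20(4\epsilon^2T+\bar N)=O(x^\theta).$$
Since $\epsilon T/2\ge x$, the claim follows.

(b) Take $T=\lceil16x+(16M)^{1/(1-\theta)}\rceil$. The instance $r_{-1/8}$ is non-realizable, and each pull counted by $N$ has standard regret $1/4$. So under $r_{-1/8}$ we have $\mathbb E[N]\le4MT^\theta\le T/4$, and $\mathcal E$ has probability at least $1/2$.

This instance agrees with $r'_{1/8}$ where $z\le1/4$. Lemma 4 gives $\log(1/\Pr_{r'_{1/8}}(\mathcal E))\le2+80MT^\theta=O(x^\theta)$. Since $T/16\ge x$, the claim follows. ∎

### C.2 Proof of Theorem 4

*The class.* The arms are $1,2,3,\dots$. For $q\ge2$, let
$$r_q(1)=\tfrac12+2^{-q},\qquad r_q(j)=\tfrac12-2^{-\min\{j,q\}}\quad(j\ge2).$$
For $2\le j\le q$, let $r_{q,j}$ agree with $r_q$, except that $r_{q,j}(1)=\frac12-2^{-q}$ and $r_{q,j}(j)=\frac12+2^{-j}$. The class consists of all $r_q$ and $r_{q,j}$. Their exceeding gaps are $2^{-q}$ and $2^{-j}$ respectively.

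*The oracle.* $\mathrm{ALG}(t)$ visits the arms $i\ge2$ with $2^i\le\sqrt t$ in increasing order. It pulls arm $i$ until the shortfall at level $1/2$ is at least $b_i=(2^i\sqrt t)^{1/2}$. It spends any remaining time on arm 1.

Suppose $i\ge2$ and $\frac12-r(i)\ge r^*-\frac12$. By optional stopping, the expected regret on arm $i$ is at most $2(b_i+1)$. These bounds sum to at most $14\sqrt t$. This covers all suboptimal arms under $r_q$, and the arms $2,\dots,j-1$ under $r_{q,j}$.

Under $r_{q,j}$, every other arm costs at most $2^{1-j}$ per pull. Their total cost is thus at most $2z\sqrt t$, where $z=2^{-j}\sqrt t$. If $z<1$, this is at most $2\sqrt t$. If $z\ge1$, a suboptimal arm of this kind is pulled only after arm $j$ has been dropped. By Lemma 2, that has probability at most $e^{-8\sqrt z}\le1/z$. In all cases the expected regret is at most $16\sqrt t$.

*One budget for all scales.* Fix an integer $m_0\ge0$, and put
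$$q=m_0+2,\qquad\epsilon=2^{-q},\qquad T=\lceil M(2^{m_0+1}+4)/\epsilon^2\rceil.$$
Let $N_j$ be the number of pulls of arm $j$. For $0\le k\le m_0$ and $j=q-k$, define
$$p_k=\epsilon\,2^{-j}\,\mathbb E_{r_q}[N_j]/M.$$
The bound on the expectation under $r_q$ gives $\sum_kp_k\le1$. It also shows that the arms other than arm 1 are pulled at most $M/\epsilon^2$ times in expectation.

For $0\le m,k\le m_0$, let $n=\lceil M(2^{m-k+1}+4)/\epsilon^2\rceil\le T$. Let $\mathcal E$ be the event that more than half of the first $n$ pulls go to arm 1. By Markov's inequality, $\Pr_{r_q}(\mathcal E)\ge1/2$.

Under $r_{q,j}$, the event $\mathcal E$ forces $\mathrm{Regret}_S>\epsilon n/2\ge M2^m2^j$. Its probability there is therefore at most $e^{-\phi(2^m)}$. Lemma 4 yields
$$\phi(2^m)\le2+20\big(4\epsilon^2n+4M2^kp_k\big)\le M'\big(1+2^{m-k}+2^kp_k\big),\tag{14}$$
where $M'$ depends only on $M$.

*Summation.* Put $\psi_m=\phi(2^m)/(4M')$. If $m\le m_0$ and $\psi_m\ge1$, let $k=k(m)\le m$ be the least nonnegative integer with $2^{m-k}\le\psi_m$. Then (14) gives $2\psi_m\le2^kp_k$.

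Since $p_k\le1$, this forces $k\ge1$, and minimality gives $\psi_m<2^{m-k+1}$. It also gives $2^{m+1}\le4^kp_k$. So for each $k$,
$$\sum_{m:\,k(m)=k}\psi_m^22^{-m}\le4^{1-k}\sum_{m:\,2^{m+1}\le4^kp_k}2^m\le4p_k.$$
The terms with $\psi_m<1$ contribute at most $2$. Hence $\sum_{m\le m_0}\psi_m^22^{-m}\le6$ for every $m_0$, and the integral is finite. ∎

## D Auxiliary Results

**Lemma 2 (Hoeffding–Ville).** For adaptively chosen arms, let $Z_n$ be $\sum_{s\le n}(Y_s-r(A_s))$ or its negative. For $\lambda\ge0$, the process $\exp(\lambda Z_n-\lambda^2n/8)$ is a supermartingale. For $b,g>0$,
$$\Pr(Z_n\ge b+gn\text{ for some }n)\le e^{-8bg}.$$

*Proof.* The first claim is Hoeffding's lemma. The second is Ville's maximal inequality with $\lambda=8g$. ∎

**Lemma 3.** Test an arm with mean $\mu$ at level $S+\gamma$, where $\gamma\in(0,1]$. Let $N$ be the length of the test and $W$ its satisficing regret.

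(i) $\Pr(N=\infty)\ge(\mu-S-\gamma)_+/2$.

(ii) $\mathbb E[e^{\lambda W}]\le e^{3\lambda}$ for $0\le\lambda\le\gamma$, and $\mathbb E[W]\le3$.

*Proof.* (i) Suppose $d=\mu-S-\gamma\in(0,1]$. Lemma 2 gives $\Pr(N<\infty)\le e^{-8d}\le1-d/2$.

(ii) If $\mu\ge S$, then $W=0$, so assume $\mu<S$. The shortfall never exceeds $3$. Thus, for $n\le N$,
$$\sum_{s\le n}(Y_s-\mu)\ge n(S-\mu)+n\gamma-3.$$
Since $\lambda\gamma\ge\lambda^2/8$, stopping the supermartingale of Lemma 2 gives
$$\mathbb E\exp\big(\lambda(S-\mu)\min\{N,n\}\big)\le e^{3\lambda}.$$
Let $n\to\infty$. Jensen's inequality then bounds the mean. ∎

**Lemma 4.** Let $r,r'$ be Bernoulli instances with values in $[1/8,7/8]$. Let $\mathcal E$ be determined by the first $n$ steps of an algorithm, with $\Pr_r(\mathcal E)\ge1/2$. Then
$$\log\frac1{\Pr_{r'}(\mathcal E)}\le2+20\,\mathbb E_r\sum_{t\le n}\big(r(A_t)-r'(A_t)\big)^2.$$

*Proof.* Write $\mathrm{kl}$ for the Bernoulli relative entropy. The chain rule and data processing give
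$$\mathrm{kl}\big(\Pr\nolimits_r(\mathcal E),\Pr\nolimits_{r'}(\mathcal E)\big)\le\mathbb E_r\sum_{t\le n}\mathrm{kl}\big(r(A_t),r'(A_t)\big)$$
(see Garivier et al. 2019). On the left, use $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. On the right, use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))\le10(p-p')^2$. ∎
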